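# What Does In-Context Universality Cost? MLPs Pay the Cube Root of the Context Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Furuya proved that MLPs are universal in-context. On a $q$-dimensional set of contexts, their networks have size $\varepsilon^{-O(q)}$ times a factor that is super-exponential in the context length $N$. We determine how far this factor can be lowered when the tokens arrive in random order. It can be replaced by $N^{1/3}$, and by no smaller power of $N$. It can also be removed altogether, but then the token dimension $d$ enters the rate: the optimal size is $\varepsilon^{-\max\{2,\;q/2,\;(q+d)/3\}}$, up to logarithms. Transformers pay neither price, since size $\varepsilon^{-q/2}\operatorname{poly}(d,\log(1/\varepsilon))$ suffices for them. These rates come from a tight trade-off between the bits a model stores and the tokens it reads.

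## 1 Introduction

An in-context learner receives a set of tokens and a query, and returns a prediction. Furuya, de Hoop and Peyré (2024) proved that transformers approximate every continuous map of this kind. Kratsios and Furuya (2025) proved that multilayer perceptrons (MLPs) are universal in-context as well, so universality cannot tell the two models apart.

Their theorem is quantitative. Consider a $q$-dimensional family of contexts, each with $N$ distinct tokens in $\mathbb R^d$, and a Lipschitz target. For large $d$ they obtain error $\varepsilon$, with high probability, from width $O(dN^{2N}\varepsilon^{-q})$ and depth $O(dN^{2N}\varepsilon^{-2q})$. They deduce the same bounds for transformers. The exponent of $1/\varepsilon$ involves only $q$, but the factor in front is enormous. We ask:

$$\textit{How much of the dependence on the context length is necessary, and for which model?}\tag{Q}$$

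Rare failures are allowed and a context has no preferred order. An MLP therefore need not read all its tokens, because the first few are a random sample of the rest. However, the fewer tokens it reads, the more it must remember in order to interpret them.

Our main result (Theorem 1) finds the best balance. The factor $N^{2N}$ can be lowered to $N^{1/3}$, and the exponent $1/3$ is optimal (Corollary 2). The best size that works for every $N$ is $\varepsilon^{-\max\{2,q/2,(q+d)/3\}}$, up to logarithms. The lower bounds allow any depth and unbounded real weights.

### 1.1 Secondary Contributions

Theorem 3 removes the factor $N^{2N}$ for transformers, with rate $\varepsilon^{-q/2}$ and only polynomial dependence on $d$. The approximation is uniform and uses one attention head per layer. At fixed accuracy and fixed $q$, this separates the two models exponentially in $d$ (Corollary 4).

Theorem 5 gives the underlying law for arbitrary architectures. A model that reads $m$ tokens needs about $\varepsilon^{-q}(1+\varepsilon^{-d}/m)$ bits, and transformers attain this.

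### 1.2 Related Literature

**Approximation Guarantees.** The theorem of Furuya et al. (2024) is uniform in $N$ but gives no rate, and its authors propose Wasserstein regularity as a route to one. Furuya, Murari and Schönlieb (2026) prove universality under Lipschitz constraints. Cole et al. (2026) prove generalization bounds on low-dimensional manifolds of tasks. Conversions of MLPs into transformers, as in Kratsios and Furuya (2025) and arXiv:2612.42868, inherit the MLP's dependence on $N$. For functions on $[0,1]^q$, the optimal size is $\varepsilon^{-q/2}$ (Yarotsky, 2018).

**Separations.** The closest lower bounds that we know are those of Sanford, Hsu and Telgarsky (2023) and Wang et al. (2024). They separate transformers from fully connected networks on token-selection problems, whose input sets have dimension growing with $N$. Here the dimension is fixed, and the bounds match for the whole Lipschitz class.

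**Techniques.** Our hard contexts use randomly signed pairs, as in Paninski (2008). The trade-off between storing and reading is in the spirit of Yao's (1990) trade-off between advice and queries. We prove it with the read-$k$ tail bound of Gavinsky et al. (2015). The upper bounds use randomly shifted grids (Charikar, 2002; Indyk and Thaper, 2003), navigating nets (Krauthgamer and Lee, 2004), Scheffé tests (Devroye and Lugosi, 2001), bit extraction (Bartlett, Maiorov and Meir, 1998), and batched evaluation by sorting (Paul, 1976). What we add to these tools is a Wasserstein-robust test that stores only one randomly chosen block of the Scheffé set.

## 2 Preliminaries

### 2.1 Contexts and Their Dimension

Let $\mathcal X=[0,1]^d$ carry the $\ell^1$ norm. A *context* of length $N$ is a measure $\mu=\frac1N\sum_{n=1}^N\delta_{x_n}$ on $\mathcal X$. An *input* is a pair $z=(\mu,x)$ with a query $x\in\mathcal X$. Inputs are compared by
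$$\rho(z,z')=\mathcal W_1(\mu,\mu')+\|x-x'\|_1 .$$
Repeated tokens are listed repeatedly. For distinct tokens, this is the format of Kratsios and Furuya with context window $C=N$.

**Definition (Task).** A *$(q,A)$-task* consists of a compact set $\mathcal K$ of inputs of a common length $N$, a $1$-Lipschitz map $f:\mathcal K\to[-1,1]$, and a probability measure $\mathbb P$ on $\mathcal K$ that is Ahlfors $q$-regular:
$$A^{-1}r^q\le \mathbb P(B(z,r))\le Ar^q\qquad(z\in\mathcal K,\ 0<r\le1).$$

For $r\le1$, comparing masses of balls shows that an $r$-separated subset of $\mathcal K$ has at most $A(3/r)^q$ points. At most $A^2(6R/r)^q$ of them lie in a ball of radius $R\ge r$.

A *shuffled prompt* is obtained by drawing $z=(\mu,x)\sim\mathbb P$ and listing the tokens of $\mu$ in uniformly random order, as a matrix $\mathbf X$. The *success probability* of a model $\hat f$ is $\Pr(|\hat f(\mathbf X,x)-f(z)|\le\varepsilon)$.

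### 2.2 MLPs and Transformers

An *MLP* alternates affine maps with the trainable activations
$$\sigma(t)=\alpha_1t^p\quad(t\ge0),\qquad \sigma(t)=\alpha_2t\quad(t<0).$$
Each neuron has its own $\alpha_1,\alpha_2\in\mathbb R$ and $p\in\{1,2\}$. These are the exponents used in the construction of Kratsios and Furuya. Our upper bounds use only the ReLU.

A *transformer* acts on the sequence $Z_n=(x_n,x)$, $n\le N$, without positional encodings. It alternates token-wise ReLU MLPs with attention layers
$$Z_n\mapsto Z_n+\sum_{n'}\operatorname{softmax}_{n'}\big(\langle QZ_n,KZ_{n'}\rangle\big)\,WZ_{n'},$$
and outputs one coordinate of the first token. We only need *averaging* heads, for which $Q=K=0$.

The *size* of a model is its number of nonzero weights and biases, with shared parameters counted once. It has *precision $b$* if all its parameters lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$.

## 3 Main Result

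**Setting.** Fix $q>0$. Let $A\ge A_q$, $d\ge1$ and $0<\varepsilon<a$, where $A_q$ is large and $a$ is small, both depending only on $q$. "Task" means $(q,A)$-task. The letter $c$ denotes constants depending only on $(q,A)$, which may change from line to line. Put $\lambda=2d\log_2(2/\varepsilon)$ and
$$\gamma_\kappa=\max\Big\{2,\ \frac q\kappa,\ \frac{q+d}{\kappa+1}\Big\}.$$
Here $\kappa=2$ refers to real parameters and $\kappa=1$ to finite precision.

**Theorem 1 (Optimal In-Context Rates for MLPs).** *In this setting the following hold.*

*(i) **Upper Bound.** For every task and $\kappa\in\{1,2\}$, some ReLU MLP has success probability at least $1-\varepsilon$ and size at most*
$$\min\Big\{(\lambda^c/\varepsilon)^{\gamma_\kappa},\ \ \lambda^c\,N^{1/(\kappa+1)}\,\varepsilon^{-2-q/\kappa}\Big\}.$$
*For $\kappa=1$ it has precision $\lambda^c$.*

*(ii) **Lower Bound.** On some task, every MLP with success probability at least $2/3$ has size at least $(a/\varepsilon)^{\gamma_2}$. On some task, every such MLP of precision $b$ has size at least $(a/\varepsilon)^{\gamma_1}/(b+\lambda)$. These tasks have distinct tokens and a constant query. They satisfy $N\le\varepsilon^{-d}$ whenever the corresponding $\gamma_\kappa$ exceeds $2$.*

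The lower bound applies in particular to permutation-invariant MLPs. The upper bound holds for any fixed distribution of the order. Its networks are not invariant, since a nonconstant invariant MLP must read all $N$ tokens.

**Corollary 2 (The Cube Root Is Optimal).** *Let $s\ge0$. The following statement is true if and only if $s\ge1/3$: there is an exponent $\varphi$, independent of $d$, such that MLPs of size $C(q,A,d)\,N^s\varepsilon^{-\varphi}$ reach success probability $2/3$ on all tasks.*

Indeed, for $s\ge1/3$ part (i) allows $\varphi=3+q/2$. Conversely, letting $\varepsilon\to0$ in part (ii) forces $sd+\varphi\ge(q+d)/3$ for all $d\ge6$.

**Theorem 3 (Transformers Do Not Pay for the Context).** *For every task and $\kappa\in\{1,2\}$, some transformer of size at most $\lambda^c\varepsilon^{-q/\kappa}$ is within $\varepsilon$ of $f$ on all of $\mathcal K$, in every order. It has at most $\lambda^c$ attention layers, each with one averaging head. For $\kappa=1$ it has precision $\lambda^c$.*

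Taking $\varepsilon=a/8$ in Theorems 1 and 3 gives the following.

**Corollary 4 (Exponential Separation).** *At a fixed accuracy depending only on $q$, and for every $d\ge6$, there is a task that a transformer of size and precision $d^{O(1)}$ solves uniformly, while every MLP with success probability $2/3$ has size at least $2^d$.*

The last result places no restriction on the architecture or the activation.

**Theorem 5 (Storing Versus Reading).** *Consider models that see only the query and the first $\min\{m,N\}$ tokens of the shuffled prompt, where $1\le m\le\infty$.*

*(i) **Necessity.** For each $N$, fix a list of at most $2^R$ such models. If on every task some listed model has success probability at least $2/3$, then*
$$m\ge(a/\varepsilon)^2\qquad\text{and}\qquad R+1\ge(a/\varepsilon)^q\max\{1,(a/\varepsilon)^d/m\}.$$

*(ii) **Sufficiency.** If $m\ge\lambda^c\varepsilon^{-2}$, then on every task success probability $0.9$ is reached by such a transformer, of precision $\lambda^c$ and size at most $\lambda^c\varepsilon^{-q}\big(1+(\lambda^c/\varepsilon)^d/m\big)$.*

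This explains the exponent $\gamma_\kappa$. An MLP of size $S$ reads at most $S$ tokens and stores about $S^\kappa$ bits, so it needs $S^{\kappa+1}\gtrsim\varepsilon^{-q-d}$.

A transformer of size $S$ and precision $b$ is described by $O(S(b+\log(2Sd)))$ bits. Hence Theorem 3 is optimal up to logarithms at finite precision, and there transformers have a strictly better exponent than MLPs **exactly when $q<\max\{2,d\}$**. With real parameters they do so whenever $q<\max\{4,2d\}$.

## 4 Unpacking the Construction

Steps 1 and 2 prove the lower bounds, with implied constants depending only on $q$. Steps 3 and 4 prove the upper bounds.

### 4.1 Step 1 - Hiding the Label in the Context

Put $J=\lceil2q\rceil$, $\theta=2^{-1/q}$, $g=1/(8J+8)$ and $c_0=2g/(3J+3)$. Let $k$ be the largest integer with $c_0\theta^k\ge4\varepsilon$, and put $M=2^{k-1}\asymp\varepsilon^{-q}$. A sequence $s\in\{0,1\}^{\mathbb N}$ has a *name* $u=(s_1,\dots,s_{k-1})$, a *label* $\beta=2s_k-1$, and coordinates
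$$t_j(s)=\sum_{i\equiv j\ (\mathrm{mod}\ J),\ i\ne k}s_i\theta^i\in[0,4/3],\qquad j\in[J].$$

The context $\mu_s$ has $N=(J+1)G$ slots. Of these, $JG$ hold the *anchors*
$$\big(8j+t_j(s)+n/G\big)\,g\,e_1,\qquad j\in[J],\ n\in[G].$$
The anchors make the family $q$-dimensional but do not depend on the label. The other $G$ slots hold the *marks* $y_n^{\chi_n}$. The sites $y_n^\pm\in[0,4g]\times[0,1]^{d-1}$ and the signs $\chi_n$ are defined from a random table $\xi$ in one of two ways.

* **Fine family.** Let $h=4(J+1)\varepsilon\le g$. The sites $y_n^-$ are the points of $h\mathbb Z^d\cap\mathcal X$ with first coordinate $2ih$, where $0\le i<\lfloor2g/h\rfloor$. Put $y_n^+=y_n^-+he_1$. Thus $gh^{-d}\le G\le(2/h)^d$. The entries $\xi_{u,n}$ are independent uniform signs, and $\chi_n=\beta\xi_{u,n}$. Every table is called *admissible*.

* **Coarse family.** Let $\tau=4(J+1)\varepsilon/g\le1/2$, and take any $G\ge50/\tau$. Put $y_n^-=(n/G)ge_1$ and $y_n^+=y_n^-+2ge_1$. Independently for each $n$, the entry $\xi_n$ is $0$ with probability $\tau$ and is otherwise a uniform sign. Put $\chi_n=\beta$ if $\xi_n=0$, and $\chi_n=\xi_n$ otherwise. A table is *admissible* if its fraction of zeros lies in $[\tau/2,2\tau]$. By Chebyshev's inequality this has probability at least $0.9$.

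In the fine family, $N\le\varepsilon^{-d}$ and $MN\ge(a_0/\varepsilon)^{q+d}$ for some $a_0=a_0(q)>0$.

**Lemma 6 (The Hard Tasks Are $q$-Dimensional).** *For every admissible table, the set $\mathcal K=\{(\mu_s,0)\}$, the law $\mathbb P$ induced by fair coin tosses $s$, and the map $f=2\varepsilon\beta$ form a $(q,A_q)$-task with distinct tokens.*

See Appendix A.1 for the proof.

### 4.2 Step 2 - Proof of the Lower Bounds

For a class $\mathcal H$ of real functions, let $\Pi_{\mathcal H}(n)$ be the largest number of patterns that the indicators $\mathbf 1[\hat f>0]$, $\hat f\in\mathcal H$, produce on $n$ points.

**Lemma 7 (Few Tokens Require Many Patterns).** *Let $1\le m\le N$. In the fine family put $p=m/(MN)$. In the coarse family put $p=m/N$, and assume $m\le1/(288\tau^2)$. Let $\mathcal H$ be a class of functions of the first $m$ tokens. Suppose that for every admissible table some member of $\mathcal H$ has success probability at least $2/3$. Then*
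$$\log\Pi_{\mathcal H}(2^mT)\ge\frac1{144p}-1,\qquad\text{where } T=\lceil1000\,p^{-1}\log(2MN)\rceil .$$

**Lemma 8 (MLPs Have Few Patterns).** *The MLPs of size at most $S$ on $m\le S$ tokens satisfy $\log\Pi(n)\lesssim S^2+S\log(2nd)$. Those of precision $b$ satisfy $\log\Pi(n)\lesssim S(b+\log(2Sd))$.*

See Appendices A.2 and A.3 for the proofs.

**Proof of Theorem 1(ii).** Suppose that size $S\ge1$ suffices for every admissible table of a family. An MLP of size $S$ depends on at most $m=\min\{S,N\}$ tokens. The prompt is exchangeable, so we may assume that these are the first $m$. Lemmas 7 and 8 give
$$S^2+S\log(2MNd)\gtrsim 1/p. \tag{1}$$

In the fine family, $1/p\ge\max\{M,MN/S\}$, and $MN\ge2^d$ when $a$ is small. Hence $S^3+S^2\log(MN)\gtrsim MN$, and so $S\gtrsim(MN)^{1/3}$. This settles the case $\gamma_2=(q+d)/3$.

If $\gamma_2=q/2$, then $d\le q/2$ and $\log(2MNd)\lesssim\log(1/\varepsilon)$. In the fine family, (1) then gives $S\gtrsim M^{1/2}$.

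If $\gamma_2=2$, then $d\le6$. Use the coarse family with $G=\lceil\varepsilon^{-7}\rceil$. If $S\le1/(288\tau^2)$, then (1) gives $S^3+S^2\log(1/\varepsilon)\gtrsim\varepsilon^{-7}$, which is false for small $\varepsilon$. So $S\gtrsim\varepsilon^{-2}$.

At precision $b$, the last argument also covers the case $\gamma_1=2$. Otherwise use the fine family. We may assume $S\le\varepsilon^{-\gamma_1}$, so that $\log(2Sd)\lesssim\lambda$. The two lemmas then give $S(b+\lambda)\gtrsim\max\{M,MN/S\}$, which implies the claim. ∎

**Proof of Theorem 5(i).** Here $\log\Pi\le R$. The fine family gives $144(R+1)\ge MN/\min\{m,N\}$, which is the second bound. If $m\le1/(288\tau^2)$, the coarse family gives $144(R+1)\ge N/m$ for arbitrarily large $N$, which is impossible. ∎

### 4.3 Step 3 - Locating a Context by Probes

Let $L$ be the least positive integer with $2^L\ge4\Lambda/\varepsilon$, where $\Lambda=2^{16}d(L+1)^3$. Put $V=2^{L+1}\le\lambda^c/\varepsilon$, and $\tau_l=2^{l-L}$ for $0\le l\le L$.

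Draw $U$ uniformly from $[0,1)^d$. The level-$l$ *cell* of $y\in\mathcal X$ is $\lfloor2^l(y+U)\rfloor$. It is a string of $(l+1)d$ bits, so there are $(V\tau_l)^d$ cells. Let $N'$ be the power of two in $[4N,8N)$, and put
$$G_l=\min\{(V\tau_l)^d,\ N'\}.$$
A *bucketing* $\pi$ is an $\mathbb F_2$-linear map from cells to strings of $\log_2G_l$ bits, called *buckets*.

Fix a budget $P\in[V^2,\infty]$. Let $n_l$ be the largest power of two not exceeding $\min\{G_l,P\tau_l^2\}$. Group the buckets by their leading bits into $n_l$ *blocks* of $B_l=G_l/n_l$ buckets each. We regard cells, buckets and blocks as subsets of $\mathcal X$. If $d\le2$, then $G_l\le P\tau_l^2$. Therefore
$$B_l=1,\qquad\text{or else}\qquad d\ge3\ \text{ and }\ B_l\le \frac{2G_l}{P\tau_l^2}\le\frac{\min\{2V^d\tau_l^{d-2},\,16NV^2\}}P. \tag{2}$$

For $z=(\mu,x)$ write $z^0=\mu$ and $z^1=\delta_x$. A *probe* consists of a *header* $(e,l,\pi,I)$ and a function $\psi$. Here $e\in\{0,1\}$, $I$ is a block, and $\psi$ equals $+1$ or $-1$ on each bucket of $I$ and vanishes elsewhere. The header takes $\lambda^c$ bits, and $\psi$ takes a *row* of $B_l$ bits. An answer $v$ is *valid for $z$* if
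$$\Big|v-\int\psi\,dz^e\Big|\le\tau_l\big(z^e(I)+1/n_l\big). \tag{3}$$

**Lemma 9 (Search).** *For every task there is a random seed, which includes $U$, that determines a list of at most $M_*=\lambda^cV^q$ probes and a procedure with the following properties.*

*(i) **Accuracy.** For each $z\in\mathcal K$, with probability at least $0.98$ over the seed, every run whose answers are valid for $z$ outputs $f(z)$ to within $\varepsilon/4$.*

*(ii) **Cost.** The procedure adaptively asks $\lambda^c$ listed probes, each by giving its header and row number. Given rational answers of $\lambda^c$ bits, its other work consists of Boolean circuits of size $\lambda^c$ and of $\lambda^c$ lookups in tables with at most $M_*$ entries of $\lambda^c$ bits.*

See Appendix A.4 for the proof.

### 4.4 Step 4 - Proof of Theorem 1(i)

Take
$$P=\min\{V^{\gamma_\kappa},\ V^{2+q/\kappa}N^{1/(\kappa+1)}\}.$$
It suffices to build a network of size $\lambda^cP$. Note that $\log P\le\lambda^c$.

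**Answering from a sample.** Choose $\Gamma\le\lambda^c$ with $6M_*e^{-\Gamma/12}\le0.01$. Put $m=\lceil\Gamma P\rceil$ and $k_l=\lceil\Gamma\tau_l^{-2}\rceil\le m$. Wire the network to $m$ independent uniformly random positions of the prompt. For any fixed ordered prompt, the tokens read are i.i.d. from $\mu$. When $e=1$, use $m$ copies of $x$ instead. In both cases we have a sample from $\nu=z^e$.

Let $H$ be the number of sample points in $I$. Answer the probe with $H/m$ times the mean of $\psi$ over the first $\min\{H,k_l\}$ of these points, or with $0$ if $H=0$.

Write $\varpi=\nu(I)+1/n_l$. For any function $\phi$ with $|\phi|\le\mathbf 1_I$, Bernstein's inequality and $m\tau_l^2\ge\Gamma n_l$ give
$$\Pr\Big(\Big|\text{sample mean of }\phi-\int\phi\,d\nu\Big|>\frac{\tau_l\varpi}2\Big)\le2e^{-m\tau_l^2\varpi/12}\le2e^{-\Gamma/12}. \tag{4}$$
Apply this to $\psi$ and to $\mathbf 1_I$. The first estimate gives (3) when $H\le k_l$.

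For the case $H>k_l$, extend the sample to an infinite sequence. Its first $k_l$ points in $I$ are i.i.d. from $\nu(\cdot\mid I)$. By Hoeffding's inequality, their $\psi$-mean is within $\tau_l/2$ of its expectation, except with probability $2e^{-\Gamma/8}$. The error of the answer is then at most $|H/m-\nu(I)|+\nu(I)\tau_l/2\le\tau_l\varpi$. So with probability at least $0.99$, all listed probes receive valid answers.

**Passing to bits.** Apply Lemma 10 to each coordinate, with a margin $\eta$ just below $2^{-L}/(200d(m+1))$. With probability at least $0.99$ over $U$, this computes the level-$L$ cells of $x$ and of all sampled tokens exactly. Coarser cells are read from the leading bits. From then on the network holds $\lambda^cP$ bits.

Computing buckets, counting the points in $I$, selecting the first $k_l$ of them by sorting, and summing signs all take Boolean circuits of size $\lambda^cP$ and depth $\lambda^c$. The level of a probe depends on the input, so we run all $L+1$ levels and select the result. By Lemma 11, the lookups in Lemma 9(ii) cost $\lambda^c(P+V^{q/\kappa})\le\lambda^cP$.

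**Looking up the signs.** It remains to read $k_l$ bits from one row of a table with $M_*$ rows of $B_l$ bits. We claim that
$$V^qB_l\le16P^\kappa, \tag{5}$$
and that when $\kappa=2$,
$$B_l\le2P\qquad\text{or}\qquad\tau_l^{-2}V^qB_l\le16P^2. \tag{6}$$

Both are clear if $B_l=1$, so suppose that the second alternative of (2) holds.

* If $P=V^{\gamma_\kappa}$, then $P^{\kappa+1}\ge V^{q+d}$ gives (5). It also gives the second option of (6) when $d\ge4$. When $d=3$, the bound $P\ge V^2$ gives the first option.
* If $P=V^{2+q/\kappa}N^{1/(\kappa+1)}$, then $P^{\kappa+1}\ge NV^{q+4}$. Since $\tau_l^{-2}\le V^2$, we get $\tau_l^{-2}V^qB_l\le16P^\kappa$, which gives both claims.

For $\kappa=1$, Lemma 11(a) and (5) give cost $\lambda^cP$. For $\kappa=2$, follow (6). Under its first option, fetch the whole row by Lemma 11(b), at cost $\lambda^c(P+B_l+\sqrt{M_*B_l})$, and then read within that row by Lemma 11(a). Under its second option, fetch the $k_l$ bits directly by Lemma 11(b), at cost $\lambda^c(P+\sqrt{k_lM_*B_l})$. Both costs are at most $\lambda^cP$.

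**Fixing the randomness.** There are $\lambda^c$ stages, so the total size is $\lambda^cP$. On each ordered prompt, this random network is $\varepsilon$-accurate with probability at least $0.96$. The median of $O(\log(1/\varepsilon))$ independent copies, computed by a sorting network, fails with probability at most $\varepsilon$. By Fubini's theorem, some fixed choice of the copies has success probability at least $1-\varepsilon$. ∎

**From MLPs to Transformers.** An averaging head computes $\int\psi\,d\mu$ without any wiring to individual tokens. A transformer can therefore take $P=\infty$, so that every row is a single bit. Appendix A.5 proves Theorems 3 and 5(ii) in this way.

## 5 Conclusion

MLPs and transformers are both universal in-context, but their rates differ. An MLP must pay either the cube root of the context length or a rate that depends on the token dimension, even on a low-dimensional set of contexts. A transformer pays neither.

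The comparison concerns parameter counts for scalar Lipschitz targets, and says nothing about arithmetic cost or training. Activation exponents outside $\{1,2\}$, and lower bounds for transformers, are covered only at finite precision, through Theorem 5.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Lemma 6

The tokens are distinct by construction. The marks ($j=0$) and the $j$-th group of anchors have first coordinate in the slab $[8jg,8jg+4g]$. The slabs are $4g$ apart. So for each $j$ there is a $1$-Lipschitz function $\phi_j$ that equals the first coordinate minus $8jg$ on slab $j$, and vanishes on the other slabs.

Let $s$ and $s'$ first differ at index $i$.

Suppose $i\ne k$, and take $j\in[J]$ with $j\equiv i\pmod J$. Since $\theta^J\le1/4$, we have $|t_j(s)-t_j(s')|\ge\frac23\theta^i$. Testing against $\phi_j$ gives $\mathcal W_1(\mu_s,\mu_{s'})\ge c_0\theta^i$.

Suppose $i=k$, so that the names agree and the labels differ. In the fine family, every mark of $\mu_s$ is at distance at least $h$ from every token of $\mu_{s'}$. Hence $\mathcal W_1\ge h/(J+1)=4\varepsilon$. In the coarse family, testing against $\phi_0$ gives $\mathcal W_1\ge g\tau/(J+1)=4\varepsilon$.

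For an upper bound, match the tokens slot by slot. The anchors contribute at most $\theta^i$. The marks contribute nothing if $i>k$, and at most $16\varepsilon\le\theta^i$ if $i\le k$. Since $4\varepsilon>c_0\theta^{k+1}$, in all cases
$$c_0\theta^{i+1}\le\mathcal W_1(\mu_s,\mu_{s'})\le2\theta^i .$$
Thus $\mathcal K$ is compact. The sequences that agree with $s$ before index $i$ have mass $2\theta^{iq}$, so $\mathbb P$ is Ahlfors $q$-regular with a constant depending only on $q$.

Finally, different labels force $i\le k$, and hence $\mathcal W_1\ge4\varepsilon$. So $f$ is $1$-Lipschitz. ∎

### A.2 Proof of Lemma 7

We use Finner's (1992) inequality. Let $F_1,\dots,F_T\ge0$ be functions of independent variables, where each variable affects at most $r$ of the functions and $r\ge1$. Then $\mathbb E\prod_tF_t\le\prod_t(\mathbb EF_t^r)^{1/r}$.

Let $Y_t\in[-1,1]$ be functions with this dependence structure. Taking $F_t=e^{\delta(Y_t-\mathbb EY_t)/r}$ and using Hoeffding's lemma gives the read-$r$ bound
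$$\Pr\Big(\frac1T\sum_t(Y_t-\mathbb EY_t)\ge\delta\Big)\le e^{-T\delta^2/(2r)}. \tag{7}$$

Let $\omega$ consist of $s$ without its $k$-th bit, together with the slots placed in the first $m$ positions. The label is independent of $\omega$. Let $\mathbf X^\pm(\xi,\omega)$ be the first $m$ tokens when the label is $\pm1$, and put
$$Y_{\hat f}(\xi,\omega)=\mathbf 1[\hat f(\mathbf X^+)>0]-\mathbf 1[\hat f(\mathbf X^-)>0].$$
We need three facts.

1. If $\hat f$ has success probability at least $2/3$ for the table $\xi$, then $\mathbb E_\omega Y_{\hat f}\ge1/3$. Indeed, an $\varepsilon$-accurate output has the sign of the label.

2. For fixed $\hat f$ and $\omega$, we have $\mathbb E_\xi Y_{\hat f}\le1/12$. In the fine family, $\mathbf X^+$ and $\mathbf X^-$ have the same law. In the coarse family, each is determined by at most $m$ independent signs, of mean $\tau$ or $-\tau$ respectively. By Pinsker's inequality, each of these sign laws is within $\tau\sqrt{m/2}\le1/24$ of the uniform law in total variation.

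3. Each $\omega$ determines which entries of $\xi$ are read by $\mathbf X^\pm$. A given entry is read with probability $p$.

Draw $\xi$ and independent copies $\omega_1,\dots,\omega_T$. For each admissible $\xi$, fix a successful $\hat f_\xi\in\mathcal H$. Consider the following three bad events.

* The table is not admissible.
* Some entry is read by more than $2pT$ of the $\omega_t$. By Chernoff's bound this has probability at most $MNe^{-pT/3}$.
* The table is admissible, but $\frac1T\sum_tY_{\hat f_\xi}(\xi,\omega_t)<1/4$. By fact 1 and Hoeffding's inequality this has probability at most $e^{-T/288}$.

Each has probability at most $0.1$. So we can fix $\omega_1,\dots,\omega_T$, reading each entry at most $2pT$ times, with the following property. With probability at least $0.7$ over $\xi$, some $\hat f\in\mathcal H$ has $\frac1T\sum_tY_{\hat f}(\xi,\omega_t)\ge1/4$.

Given $\omega_t$, each token has at most two possible positions. All the inputs $\mathbf X^\pm(\xi,\omega_t)$ therefore lie in one set of at most $2^mT$ points, which does not depend on $\xi$. Take a union bound over the patterns of $\mathcal H$ on this set. By fact 2, and by (7) with $\delta=1/6$ and $r=2pT$,
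$$0.7\le\Pi_{\mathcal H}(2^mT)\,e^{-1/(144p)}.\qquad∎$$

### A.3 Proof of Lemma 8

Delete the neurons with no nonzero incoming weight or bias, since they output $0$. At most $S$ neurons remain. There are $(2Sd)^{O(S)}$ choices of wiring and exponents, each with at most $3S$ real parameters. Counting parameter values proves the claim for precision $b$.

For real parameters, fix one such choice. Given an input and a branch of $\sigma$ at each neuron, all pre-activations and the output are polynomials in the parameters, of degree $2^{O(S)}$. The signs of these at most $n(S+1)2^S$ polynomials determine the pattern.

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $r\ge v$ polynomials of degree at most $D$ in $v$ variables realize at most $(8eDr/v)^v$ sign vectors in $\{-,0,+\}^r$. The claim follows. ∎

### A.4 Proof of Lemma 9

**Grids.** For probability measures $\alpha,\alpha'$ put $\Delta_l(\alpha,\alpha')=\sum_Q|\alpha(Q)-\alpha'(Q)|$, summed over the level-$l$ cells. For inputs put
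$$D(z,\zeta)=\sum_{e=0}^1\sum_{l=0}^L2^{-l}\Delta_l(z^e,\zeta^e).$$
Then
$$\rho\le2d\,2^{-L}+dD,\qquad \mathbb E_UD\le2(L+1)\rho. \tag{8}$$

For the first inequality, match as much mass as possible within cells, from the finest level upwards, treating $\mathcal X$ as level $-1$. Mass matched at level $L$ moves at most $d2^{-L}$. At most $\Delta_l/2$ is matched at level $l-1$, and it moves at most $d2^{1-l}$. For the second inequality, use an optimal coupling and note that level $l$ separates $y$ from $y'$ with probability at most $2^l\|y-y'\|_1$.

**Duels.** For $0\le i\le L$, fix a maximal $2^{-i}$-separated set $\mathcal N_i\subseteq\mathcal K$. Call $\zeta,\zeta'\in\mathcal N_i$ *rivals* if
$$\Lambda2^{-i}/4\le\rho(\zeta,\zeta')\le4\Lambda2^{-i}.$$
By the packing bounds in Section 2.1, each point has at most $\lambda^c$ rivals, and there are at most $\lambda^cV^q$ rival pairs in total.

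By (8), rivals satisfy $D(\zeta,\zeta')\ge\Lambda2^{-i}/(8d)$. Choose $(e,l)$ giving the largest term of $D$, and put $\alpha=\zeta^e$ and $\alpha'=\zeta'^e$. Then
$$\Delta_l(\alpha,\alpha')\ge2^{12}(L+1)^22^{l-i}.$$

Given a bucketing and a block $I$, let $\Delta_I(\alpha,\alpha')$ be the sum of $|\alpha(Q)-\alpha'(Q)|$ over the buckets $Q$ of $I$. Choose a bucketing with
$$\sum_I\Delta_I(\alpha,\alpha')\ge\tfrac12\Delta_l(\alpha,\alpha')\ge2^{11}(L+1)^22^{l-i}. \tag{9}$$
If $G_l=(V\tau_l)^d$, the identity works. Otherwise $G_l\ge4N$. A random linear map then separates any one of the at most $2N$ occupied cells from all the others with probability at least $1/2$, so (9) holds on average.

A *vote* is prepared by drawing a block $I$ with probability proportional to $\Delta_I(\alpha,\alpha')$. On each bucket $Q$ of $I$, let $\psi=1$ if $\alpha(Q)\ge\alpha'(Q)$, and $\psi=-1$ otherwise. Then $\int\psi\,d(\alpha-\alpha')=\Delta_I(\alpha,\alpha')$. Let $t$ be the midpoint of $\int\psi\,d\alpha$ and $\int\psi\,d\alpha'$, rounded to a dyadic number within $\tau_l/n_l$. The vote goes to $\zeta$ if the answer to this probe is at least $t$, and to $\zeta'$ otherwise.

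The *duel* between two rivals is decided by the majority of an odd number $n_*$ of votes, prepared independently given $U$. The seed consists of $U$ and all these draws.

**The nearest point wins.** Fix $z\in\mathcal K$, and choose $\zeta_i\in\mathcal N_i$ with $\rho(z,\zeta_i)\le2^{-i}$. By (8) and Markov's inequality, with probability at least $0.99$,
$$D(z,\zeta_i)\le200(L+1)^22^{-i}\qquad\text{for all }i.$$
Fix such a $U$, and consider a duel with $\zeta=\zeta_i$. The case $\zeta'=\zeta_i$ is symmetric. Put $\nu=z^e$ and
$$E_I=\Delta_I(\nu,\alpha)+\tau_l\big(\nu(I)+2/n_l\big).$$
Every valid answer $v$ satisfies $v-t\ge\Delta_I(\alpha,\alpha')/2-E_I$. So the vote can go wrong only if $\Delta_I(\alpha,\alpha')\le2E_I$.

Merging cells into buckets does not increase $\ell^1$ distances. Hence
$$\sum_IE_I\le\Delta_l(\nu,\alpha)+3\tau_l\le203(L+1)^22^{l-i}.$$
By (9), the probability of drawing a block on which the vote can go wrong is at most $406/2048<1/4$. So $\zeta_i$ wins the duel for all valid answers, except with probability $e^{-n_*/8}$.

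A union bound with a suitable $n_*\le\lambda^c$ now shows the following. With overall probability at least $0.98$, every $\zeta_i$ wins all its duels, for all valid answers.

**The procedure.** Start from a fixed $z_0\in\mathcal K$. In round $i=0,\dots,L$, the *candidates* are the points of $\mathcal N_i$ within $2\Lambda2^{-i}$ of $z_i$. There are at most $\lambda^c$ of them. Run the duels between all rival candidates. Let $z_{i+1}$ be the first undefeated candidate, or the first candidate if none is undefeated. At the end, output $f(z_{L+1})$ rounded to within $\varepsilon/8$.

On the event above, $\rho(z,z_i)\le\Lambda2^{-i}$ for all $i$. This holds for $i=0$ because $\Lambda\ge2d$. If it holds for $i$, then $\zeta_i$ is a candidate, is undefeated, and defeats all its rivals among the candidates. Any two candidates are within $4\Lambda2^{-i}$ of each other, so $\rho(z_{i+1},\zeta_i)<\Lambda2^{-i}/4$. This gives the claim for $i+1$. In particular $\rho(z,z_{L+1})\le\varepsilon/8$, which proves (i).

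For (ii), store one record for each possible pair $(i,z_i)$. It lists the candidates, and the header, row number and threshold of every vote between them. This takes $\lambda^c$ bits. A last table stores the rounded values of $f$. Pad each round by repeating probes, so that the number of probes does not depend on the input. ∎

### A.5 Proof of Theorems 3 and 5(ii)

**The network.** Every token keeps its coordinates, the query, and a copy of the state of the search. The token-wise MLPs run the procedure of Lemma 9.

To answer a probe, token $n$ computes $\psi(x_n)$ if $e=0$, or $\psi(x)$ if $e=1$. This uses Lemma 10 with a margin $\eta$, and one lookup for each level. The result is clipped to $[-1,1]$. The state is carried on separate neurons meanwhile, so a token near a cell boundary can corrupt only its own clipped value. One averaging head gives every token the mean $v$ of these values.

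The mean is digitized by Lemma 10 as $\lfloor2^{L'}(v+1+U')\rfloor$, with a margin $\eta'$. Here $L'=L+(L+1)d+2$, and $U'$ is an independent uniform variable in $[0,1)$. Undoing the shift, with $U'$ rounded to $L'$ bits, gives an answer within $2^{1-L'}\le\tau_l/(2n_l)$ of $v$.

By Lemma 11, the size is at most
$$\lambda^c\big(V^q\max_lB_l\big)^{1/\kappa}. \tag{10}$$
This includes carrying $\lambda^c$ values through all layers.

**Stability.** Choose powers of two $\eta',\eta\ge2^{-\lambda^c}$ with
$$M_*2^{L'+2}\eta'\le0.01,\qquad d\,2^{L+2}\eta\,(1+8/\eta')\le0.01.$$
Call a point of $\mathcal X$ safe if all its coordinates are safe in the sense of Appendix B. Fix any input $\hat z=(\hat\mu,x)$. By Markov's inequality and a union bound, the following all hold with probability at least $0.98$.

* The query $x$ is $2\eta$-safe.
* The tokens that are not $2\eta$-safe have $\hat\mu$-mass at most $\eta'/8$.
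* For every listed probe, $1+\int\psi\,d\hat z^e$ is $2\eta'$-safe for the shift $U'$ and mesh $2^{-L'}$.

Put $r_0=\eta\eta'/8\le\varepsilon/2$, and let $\rho(z',\hat z)\le r_0$. In an optimal coupling of the two contexts, mass at most $\eta'/8$ moves farther than $\eta$. So all but $\eta'/4$ of the mass stays in its cell and remains $\eta$-safe. The query also stays in its cell and remains $\eta$-safe.

Each mean computed on $z'$ is therefore within $\eta'/2$ of $\int\psi\,d\hat z^e$, and is digitized to the same bits as that number. Consequently the network is constant on the $r_0$-ball around $\hat z$, and its answers there are within $\tau_l/(2n_l)$ of $\int\psi\,d\hat z^e$.

**Theorem 3.** Take $P=\infty$, so that every $B_l=1$, and take $\hat z=z\in\mathcal K$. The answers above are valid for $z$. So with probability at least $0.96$, the network is within $\varepsilon/4+r_0\le\varepsilon$ of $f$ on all of $\mathcal K\cap B(z,r_0)$.

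At most $A(3/r_0)^q\le\exp(\lambda^c)$ such balls cover $\mathcal K$. By Hoeffding's inequality and a union bound, there are $\lambda^c$ copies of the network such that a majority is accurate on each ball. Run the copies in parallel, let one head average all their probe coordinates at once, and output their median. The size bound follows from (10).

**Theorem 5(ii).** Take $P=m/\Gamma\ge V^2$, with $\Gamma$ as in Step 4. Let $\hat\mu$ be the empirical measure of the tokens shown. If $m\ge N$, then $\hat\mu=\mu$.

Otherwise (4) still applies. Indeed, the expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). With probability at least $0.99$, sampling therefore uses at most half of the tolerance (3) for every listed probe. Digitizing uses at most the other half.

The network succeeds with overall probability at least $0.95$, and Fubini's theorem lets us fix its randomness. By (2) we have $B_l\le1+2\Gamma V^d/m$, so (10) with $\kappa=1$ gives the stated size. ∎

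## Appendix B. Basic Lemmata

On bits, AND, NOT and copying are each computed by one ReLU neuron. So a fan-in-two Boolean circuit with $s$ gates and inputs, and depth $D$, becomes an MLP of size $O(sD)$ with parameters in $\{0,\pm1\}$.

When composing networks we insert the layer $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$, so sizes add up to a constant factor. We also use Batcher's (1968) sorting network on $n$ items, which has $O(n\log^2n)$ comparators and depth $O(\log^2n)$.

Given a shift $u$ and a mesh $2^{-j}$, call $y\in\mathbb R$ *$\eta$-safe* if $y+u$ is at distance at least $\eta$ from $2^{-j}\mathbb Z$. For $u$ uniform in $[0,1)$, a fixed $y$ fails to be $\eta$-safe with probability at most $2^{j+1}\eta$.

**Lemma 10 (Digitizing).** *Let $u\in[0,1)$, and let $\eta\le2^{-j}$ be a power of two. Some ReLU MLP of size $O(j^2)$ and precision $O(\log(1/\eta))$ outputs the bits of $\lfloor2^j(y+u)\rfloor$ for every $\eta$-safe $y\in[0,2]$.*

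*Proof.* Round $u$ to within $\eta/2$. Compute the bits from the most significant one down, subtracting each from the remainder. Every step needs the sign of a number $t$ with $|t|\ge\eta/2$. For such $t$,
$$\mathbf 1[t>0]=\operatorname{ReLU}(2t/\eta)-\operatorname{ReLU}(2t/\eta-1).\qquad∎$$

**Lemma 11 (Batched Lookups).** *Fix a table of $T$ entries with $B$ bits each. A ReLU MLP can take $k\ge1$ binary addresses and $w$ other bits, and return the $k$ entries together with the $w$ bits, in either of the following sizes.*

*(a) $\tilde O(w+(k+T)B)$, with parameters in $\{0,\pm1\}$. Here the table may also be part of the input.*

*(b) $\tilde O(w+kB+\sqrt{kTB})$, with real parameters.*

*The notation $\tilde O$ hides a fixed power of $\log(w+k+T+B)$.*

*Proof.* (a) Create one item for each table entry and one for each request. An item holds an address, its type, a serial number and a payload. Sort the items so that each entry directly precedes the requests for it.

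In round $j=0,1,\dots,\lceil\log_2k\rceil$, each unfilled request copies the payload of the item $2^j$ places to its left, if that item is filled and has the same address. This fills all requests. Then sort by type and serial number. The circuit has $\tilde O((k+T)B)$ gates and polylogarithmic depth, and the $w$ other bits are copied alongside it.

(b) We first show that all binary digits of an $n$-digit number $y\in[0,1)$ can be recovered in size $O(n\log n)$. We may assume that $n$ is a power of two. The leading digit is
$$\operatorname{ReLU}\big(2^n(y-\tfrac12)+1\big)-\operatorname{ReLU}\big(2^n(y-\tfrac12)\big).$$
Remove $n/2$ digits one at a time, accumulating them in a second number. This splits $y$ into two halves, using constant width and depth $O(n)$. Now recurse on both halves in parallel. Each of the $\log_2n$ levels of recursion costs $O(n)$.

Let $r$ be the largest power of two not exceeding $\max\{1,\sqrt{T/(kB)}\}$. Join every $r$ consecutive entries into a word, and store each word as the binary expansion of one bias in $[0,1)$. There are $O(\sqrt{kTB})$ words.

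Run the network from (a) with these numbers as payloads. This is possible because a bit $\chi$ and a number $y\in[0,1]$ satisfy $\chi y=\operatorname{ReLU}(y+\chi-1)$. It delivers to each request the word containing its entry, in size $\tilde O(w+k+\sqrt{kTB})$.

One affine map now concatenates the $k$ words, the addresses and the $w$ other bits into a single number. That number has $\tilde O(w+krB)=\tilde O(w+kB+\sqrt{kTB})$ digits. Recover them as above, and select each requested entry from its word with a multiplexer of logarithmic depth. ∎
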